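# Monte Carlo Tree Search With Abstraction Refining Can Collapse to One-Step Search Under Small High-Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo tree search (MCTS) looks ahead only when it revisits a successor state, which never happens if transitions carry continuous noise. Abstraction refining restores lookahead by merging each sampled successor into its nearest neighbor in the tree, within a radius that shrinks with use. We determine how long this remedy lasts under small Gaussian noise in high dimension. Suppose that a child's radius falls below the typical distance between samples after $m$ visits. Suppose also that $\ln n=o(\Delta^2d)$, where $n$ is the budget, $d$ is the dimension, and $\Delta$ is the relative gap between that distance and the closest radius. Then there is a sharp threshold at $n=m^{3+o(1)}$. Below it, almost every iteration searches beyond depth one. Above it, almost none does. We find the exact exponents above the threshold and in a range below it. For another noise distribution, in the maximum norm, logarithmic dimension defeats every rule that merges only into the nearest child and respects its radius.

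## 1 Introduction

Search improves on a value function by evaluating states several steps ahead. MCTS [7] reaches such states by returning to children that it has already created. Even a tiny continuous perturbation of the transitions prevents this, since no successor is sampled twice.

Sokota, Ho, Ahmad and Kolter [15] proposed abstraction refining to address this problem. The method treats a new sample as an existing child if the two are close, and tightens its notion of closeness as the child accumulates visits. They proved convergence for policy evaluation with finitely many states. They also gave experiments in which the method outperforms progressive widening [3]. Two of these add small, irrelevant noise to a high-dimensional state.

Their convergence result does not say how much of the budget is spent on lookahead. Suppose that the noise is small enough for each child to stand in for any $m$ samples. One would then expect $n$ iterations to create about $n/m$ children, leaving the other iterations for deeper search.

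In this work, we show that this expectation can fail as badly as possible. In high dimension, a small minority of the children are the nearest neighbors of almost all samples. Their radii shrink until they reject every sample, and the remaining children are rarely consulted.

Our contributions are twofold. First, for isotropic Gaussian noise satisfying the dimension condition in the abstract, we prove that the number of children changes from $o(n)$ to $(1-o(1))n$ at $n=m^{3+o(1)}$. On a simplified version of the first experiment of [15], the error therefore rises from nearly zero to nearly its maximum as the budget grows. For fixed radii and noise magnitude, it stays there up to budgets exponential in $d$, while the error of progressive widening tends to zero.

Second, we locate the cause in the nearest neighbor rule. In the maximum norm, with dimension $O(\log n)$, we give an example that defeats every radius schedule, even if the algorithm may decline merges and sees all samples in advance. For polynomial schedules, dimension logarithmic in $m$ is also necessary. A small change to the rule gives at most $\lceil n/m\rceil$ children in every dimension.

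## 2 Background

We consider policy evaluation in a Markov reward process (MRP) and study the root of the search tree. Let $C_t$ be the set of its children after $t$ iterations. An iteration that creates a child of the root evaluates that child and ends. Any other iteration continues from an existing child. We write

$$K_t=|C_t|,\qquad A_t=t-K_t$$

for the numbers of iterations of the two kinds. One-step search is the case $A_t=0$.

### 2.1 Progressive Widening

Progressive widening [3] decides whether to add a child from the visit count alone. With exponent $\alpha<1$, it has $K_n=O(n^\alpha)$ for every transition distribution.

### 2.2 Abstraction Refining

Abstraction refining [15] uses a metric and a *schedule* of radii $\epsilon_1>\epsilon_2>\cdots$ tending to zero. The experiments of [15] use radii proportional to $j^{-0.1}$. A child has count one when created, and a child with count $j$ has radius $\epsilon_j$.

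Each iteration draws an independent successor and finds the nearest child. If their distance is less than that child's radius, the sample is *merged*: the child is selected and its count increases by one. Otherwise, or if there are no children yet, the sample becomes a child.

## 3 Collapse Under Gaussian Noise

Let the successors be $s_0+\sigma X_t$, where the $X_t$ are independent standard Gaussian vectors in $\mathbb R^d$. We use Euclidean distance. The typical distance between two successors is $r=\sigma\sqrt{2d}$, which may be arbitrarily small. We assume that

$$\epsilon_m<r<\epsilon_{m-1}$$

for some $m\ge2$. We call $m$ the *capacity* and $\Delta=\min\{r-\epsilon_m,\ \epsilon_{m-1}-r\}/r$ the *margin*.

Informally, the nearest of $K$ children is almost always among the roughly $K^{2/3}$ closest to $s_0$. When $K$ is near $n$, each of these is offered about $n^{1/3}$ samples, so they overflow once $n^{1/3}>m$. A proof must deal with two complications. The children are selected by the algorithm, so they are not independent Gaussians. Also, a child that overflows early keeps rejecting samples after it has ceased to be popular.

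### 3.1 Width of the Tree

**Proposition 1.** *Consider any sequence of such instances and budgets with $n\to\infty$, $\ln n=o(\Delta^2d)$ and $\ln m/\ln n\to\theta\in[0,1]$. The following hold with probability tending to one.*

*(i) If $\theta<1/3$, then*
$$A_n/n=n^{-(\sqrt{3(1-\theta)}-\sqrt2)^2+o(1)}.$$

*(ii) If $\theta>1/3$, then $K_n/n\le n^{-\kappa}$ for a constant $\kappa=\kappa(\theta)>0$.*

*(iii) If $1/3\le\theta\le(3+\sqrt3)/6$, then*
$$K_n/n=n^{-(\sqrt{2\theta}-\sqrt{1-\theta})^2/3+o(1)}.$$

For example, with fixed capacity only $n^{2\sqrt6-4+o(1)}\approx n^{0.899}$ iterations pass depth one.

*Proof.* We use four lemmas, stated after the proof, and work on the intersection of their events. Lemma 2 is applied to $O(n)$ sequences in all, so a union bound suffices. Every $o(1)$ is uniform in times, children and levels.

Put $L=\ln n$, $\gamma=\sqrt{L/d}$ and

$$z(x)=\frac{d-|x|^2}{2\sqrt{Ld}},\qquad w(x,c)=\frac{\langle x,c\rangle}{\sqrt{2Ld}}.$$

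We identify each successor with its vector $X_t$. Then

$$\sigma^2|x-c|^2=r^2\big[1-\gamma\big(z(x)+z(c)+\sqrt2\,w(x,c)\big)\big].$$

By Lemma 1, all distances between successors are within $7\gamma r$ of $r$. Since $\gamma=o(\Delta)$, they lie in $(\epsilon_m,\epsilon_{m-1})$. Abstraction refining therefore agrees with the following process for $a=1/\sqrt3$.

Fix $a\in(0,1)$ and $b=\sqrt{1-a^2}$. In the *capacity process*, a sample $x$ *hits* the child with the highest score

$$S(x,c)=az(c)+bw(x,c).$$

The sample becomes a child if the child it hits is *full*, meaning that its count is $m$. Otherwise it is merged. For every $a$, using only $\gamma\to0$ in place of the margin condition, we prove

$$\begin{aligned}
A_n&=n^{1-(\sqrt{1-\theta}-b)^2/a^2+o(1)}&&\text{if }\theta<a^2,\\
K_n&\le n^{1-\kappa}&&\text{if }\theta>a^2,\\
K_n&=n^{g^2+o(1)},\quad g=a\sqrt\theta+b\sqrt{1-\theta},&&\text{if }a^2\le\theta\le(1+a)/2.
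\end{aligned}\tag{1}$$

Substituting $a^2=1/3$ gives the proposition.

Define $k_t\in[0,1]$ by $K_t=n^{k_t^2}$. The *level* of a child is $\ell(c)=\max\{z(c),0\}$. Let $p_t(c)$ be the conditional probability that $X_{t+1}$ hits $c$. Put $\psi(k,u)=(k-au)^2/b^2$, and note that

$$u^2+\psi(k,u)=k^2+(u-ak)^2/b^2.\tag{2}$$

Divide the levels into bands of width $1/L$. Lemmas 3 and 4, together with (2), give for every interval $U$

$$\sum_{c\in C_t:\ \ell(c)\in U}p_t(c)\le n^{-\inf_{u\in U}(u-ak_t)^2/b^2+o(1)}.\tag{3}$$

**Step 1: a lower bound on the width at all times.** For $y\in[\sqrt\theta,1]$, let $F_y(k)=k-a\min\{k,y\}$. This function increases with slope at least $1-a$. We claim that, for all $t=n^\tau\le n$,

$$F_y(k_t)\ge b\sqrt{(\tau-y^2)_+}-o(1).\tag{4}$$

Let $J=\lceil\sqrt L\rceil$. If $t<2^{J+1}$, then $\tau=o(1)$ and the claim is immediate. Otherwise consider the $J$ largest powers of two $s$ with $2s\le t$. The product of their ratios $K_{2s}/K_s$ is at most $n$. So one of them satisfies

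$$s=n^{\tau-o(1)},\qquad K_{2s}\le n^{1/J}K_s.$$

Write $k=k_s$ and $u=\min\{k,y\}$. By Lemmas 3 and 4, at least $n^{k^2-u^2-o(1)}$ children have hit probability at least $n^{-\psi(k,u)-o(1)}$ throughout $[s,2s]$.

Suppose that $\tau-\psi(k,u)\ge y^2+\delta$ for a fixed $\delta>0$. By Lemma 2, each of these children is hit at least $n^{y^2+\delta-o(1)}\ge2m$ times by time $2s$. At least half of those hits create children. As $u\le y$, we get $K_{2s}\ge n^{k^2+\delta-o(1)}$, a contradiction.

Thus $\psi(k,u)\ge\tau-y^2-o(1)$. Since $F_y(k_t)\ge F_y(k)=b\sqrt{\psi(k,u)}$, this proves (4).

**Step 2: the collapsed regime.** Let $\theta<a^2$. For $\tau\ge\theta/a^2$, take $y=a\sqrt\tau$ in (4). The right side becomes $F_y(\sqrt\tau)-o(1)$. Together with $K_t\le t$, this gives $k_t=\sqrt\tau+o(1)$. Define

$$u_\tau=\frac{\sqrt\tau-b\sqrt{\tau-\theta}}a,\qquad f(\tau)=\theta+\tau-u_\tau^2.$$

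Then $0\le u_\tau\le a\sqrt\tau$ and $\psi(\sqrt\tau,u_\tau)=\tau-\theta$.

Consider the iterations in $(t,\min\{2t,n\}]$, where $t=n^\tau\ge n^{\theta/a^2}$ is a power of two. At most $n^{\tau-u_\tau^2+o(1)}$ children have level at least $u_\tau$, and each receives fewer than $m$ merges. By (2) and (3), the other children have total hit probability at most $n^{\theta-u_\tau^2+o(1)}$. By Lemma 2, the block contains at most $n^{f(\tau)+o(1)}$ merges.

Since $du_\tau/d\tau\le1/(2a\sqrt\tau)$, the function $f$ is nondecreasing. Also $f(\theta/a^2)=\theta/a^2$, so at most $2n^{f(1)}$ iterations precede the first block. Summing over the $O(L)$ blocks gives $A_n\le n^{f(1)+o(1)}$.

Conversely, fix $u\in(u_1,1)$. At time $\lfloor n/2\rfloor$, at least $n^{1-u^2-o(1)}$ children have $z(c)\ge u-o(1)$. As $1-\psi(1,u)>\theta$, Lemmas 2 and 4 show that all of them are full by time $n$. Each accounts for $m-1\ge m/2$ merges. Letting $u\downarrow u_1$ gives $A_n\ge n^{f(1)-o(1)}$. Expanding $f(1)$ gives the first line of (1).

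**Step 3: which children become full.** Let $\theta>a^2$, and fix $\delta>0$ with $v=\sqrt\theta-\delta>a$. Call a child *high* if its level exceeds $v$. Call it *early* if it is not high and its level exceeds $k_{t_0}-\delta$, where $t_0$ is its creation time.

An early child with $k_{t_0}\in[j\delta,(j+1)\delta)$ has level at least $(j-1)_+\delta$. Apply Lemma 3 at the last time when $k_t$ is in this interval, and sum over $j\le1/\delta$. This shows that there are at most $n^{4\delta+o(1)}$ early children.

A child that is neither high nor early has $\ell(c)\le\min\{k_t,\sqrt\theta\}-\delta$ at all times $t=n^\tau\ge t_0$. By (4) with $y=\sqrt\theta$,

$$k_t-a\ell(c)\ge b\sqrt{(\tau-\theta)_+}+a\delta-o(1).$$

Lemma 4 now gives $p_t(c)\le n^{\theta-a^2\delta^2+o(1)}/t$. Summing over $t$ and applying Lemma 2, the child is hit $o(m)$ times. Thus every full child is high or early.

By (3), the high children have total hit probability at most $n^{-(v-a)^2/b^2+o(1)}$. Once $k_t\ge1/2$, Lemmas 3 and 4 bound each individual hit probability by $n^{-(1-a)^2/(4b^2)+o(1)}$. So for small $\delta$, each subsequent iteration creates a child with conditional probability at most $n^{-2\kappa}$, for some $\kappa\in(0,1/2)$. Lemma 2 gives

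$$K_n\le n^{1/4}+1+n^{1-2\kappa+o(1)},$$

which proves the second line of (1).

**Step 4: the exact width.** Let $a^2\le\theta\le(1+a)/2$. The upper limit is equivalent to $g\ge\sqrt\theta$, so $F_{\sqrt\theta}(g)=b\sqrt{1-\theta}$. By (4), $k_n\ge g-o(1)$. If $\theta=a^2$, then $g=1$ and we are done.

Otherwise fix $\eta>0$ and take $\delta\le\eta^2/8$ in Step 3. Consider a time with $k_t\ge g+\eta$. For $0\le u\le\sqrt\theta$,

$$\psi(k_t,u)\ge\psi(g+\eta,\sqrt\theta)\ge1-\theta+\eta^2.$$

The high children therefore have total hit probability at most

$$n^{k_t^2-v^2-\psi(k_t,v)+o(1)}\le K_t\,n^{-1-\eta^2+2\delta+o(1)}.$$

The early children have total hit probability at most $n^{\theta-1-\eta^2+4\delta+o(1)}$, and $n^\theta\le K_t$. Applying Lemma 2 to the children created after such times gives

$$K_n\le n^{(g+\eta)^2}+1+n^{o(1)}\big(1+K_n\,n^{-\eta^2/2}\big).$$

Hence $k_n\le g+\eta+o(1)$. As $\eta$ was arbitrary, the third line of (1) follows. □

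The lemmas concern the capacity process with $\gamma\to0$. They are proved in the appendix.

**Lemma 1.** *Call a set regular if $|z(c)|\le2$ for each of its points and $|w(c,c')|\le2$ for each pair of distinct points. With probability tending to one, $\{X_1,\dots,X_n\}$ is regular.*

**Lemma 2.** *Let $I_1,\dots,I_n$ be adapted indicators with conditional means $q_1,\dots,q_n$ given the past. With probability at least $1-2n^{-3}$, the quantities $1+\sum_{s\le t}I_s$ and $1+\sum_{s\le t}q_s$ are within a factor $O(L)$ of each other for all $t\le n$.*

**Lemma 3.** *With probability tending to one, the following hold for all $t\le n$ and $u\ge0$.*

*(a) At most $n^{k_t^2-u^2+o(1)}$ children in $C_t$ have level at least $u$. In particular, all levels are at most $k_t+o(1)$.*

*(b) If $u\le k_t$, at least $n^{k_t^2-u^2-o(1)}$ children in $C_t$ have $z(c)\ge u-o(1)$.*

**Lemma 4.** *On the events of Lemmas 1 and 3, for all $t\le n$ and $c\in C_t$,*
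$$n^{-\psi(k_t,z(c))-o(1)}\le p_t(c)\le n^{-\psi(k_t,\ell(c))+o(1)}.$$

Because Proposition 1 allows arbitrary sequences, it has a uniform version.

**Corollary 1.** *For every $\eta\in(0,1)$ there are $\lambda>0$ and $n_0$ such that the following holds for every Gaussian instance above. For each budget $n_0\le n\le\exp(\lambda\Delta^2d)$, with probability at least $1-\eta$,*
$$K_n\le\eta n\quad\text{if }n\le m^{3-\eta},\qquad\qquad K_n\ge(1-\eta)n\quad\text{if }n\ge m^{3+\eta}.$$

*Proof.* Otherwise, take a sequence of counterexamples with $n_0=j$ and $\lambda=1/j$. If $n\le m$, then $K_n=1$ on the event of Lemma 1, so all but finitely many have $n>m$. A subsequence on which $\ln m/\ln n$ converges contradicts Proposition 1. □

### 3.2 Dimension Analysis

Suppose that $r$ is midway between consecutive radii. The condition of Proposition 1 then reads $d\gg\ln n$ for a fixed geometric schedule and $d\gg m^2\ln n$ for a fixed polynomial one. With a different noise distribution, logarithmic dimension suffices for every schedule, and for a much larger class of algorithms.

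Call a rule a *nearest-child rule* if it either adds each sample or merges it into the nearest child, and merges only within that child's current radius. Such a rule may decline a permitted merge and may know all samples in advance.

**Proposition 2.** *Fix a schedule and $r>0$, and let $M=\min\{j:\epsilon_j\le r\}$. Let the successor be $R\xi$, where $R$ is uniform on $[r/2,r]$ and $\xi$ is independent and uniform on $\{-1,1\}^d$. Use the maximum norm, with $d\ge3\log_2n$. With probability at least $1-1/n-(e/3)^{6\sqrt n}$, every nearest-child rule has $A_n\le3M\sqrt n$.*

*Proof.* The sign vectors are distinct except with probability at most $1/n$. When they are distinct, samples $i$ and $j$ are at distance $R_i+R_j\ge r$. So each child receives fewer than $M$ merges, and the nearest child is always the one with the smallest $R$. The children that receive merges therefore form a decreasing subsequence of $R_1,\dots,R_n$.

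By the classical first-moment bound, a decreasing subsequence of length $j$ exists with probability at most $\binom nj/j!\le(e^2n/j^2)^j$. Take $j=\lceil3\sqrt n\rceil$. □

**Proposition 3.** *Let $\epsilon_j=\epsilon_1j^{-\beta}$ with $\beta>0$. Suppose that the samples lie in a $d$-dimensional normed space and have pairwise distances below $\epsilon_{m-1}$. Then abstraction refining has*
$$K_n\le1+5^d(1+\beta)\,\frac n{m-1}.$$

*Proof.* Charge each new child to the child $c$ that rejected it. If $c$ has final count $N$, then $N\ge m$, and the points charged to $c$ are at distances in $[\epsilon_N,\epsilon_{m-1})$ from it. This range is covered by at most $(1+\beta)N/(m-1)$ intervals of the form $[R,2R)$.

Two points charged to $c$ in one such shell are at least $R$ apart, since $c$ was the nearest child to the later one. By comparing volumes, a shell contains at most $5^d$ of them. The final counts sum to $n$. □

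For a fixed polynomial schedule, collapse thus requires $d=\Omega(\log m)$. Conversely, take $\epsilon_m\le2r<\epsilon_{m-1}$ and $n=m^3$ in Proposition 2. Then $M=O(m)$, and $A_n=o(n)$ in dimension $O(\log m)$.

## 4 Examples

We give four examples. The first two turn collapse into errors in evaluation and control. The other two vary the noise.

**Policy Evaluation in a Two-Level Process** The first experiment of [15] has nearly identical level-one states and a value function that is reliable only at level two. We simplify it as follows. The level-one states have the Gaussian distribution of Section 3. Each leads to a terminal state of value one, with no other rewards and no discounting. The evaluator returns zero at level one and the correct value at level two.

All level-one states behave identically, so every merge is harmless. The root estimate is $A_n/n$, and its error is exactly $K_n/n$. For each budget covered by Corollary 1, with probability at least $1-\eta$, the error is at most $\eta$ if $n\le m^{3-\eta}$ and at least $1-\eta$ if $n\ge m^{3+\eta}$. Progressive widening has error $O(n^{\alpha-1})$ in every dimension.

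**Control With UCT** Give the root two actions. The first enters the process above, and the second ends the episode with reward $1/2$. UCT [7] tries each action once and then maximizes the mean return plus $B\sqrt{\ln N/N_i}$. Here $N$ is the total count, $N_i$ is the action's count, and $B>0$ is a constant.

Fix the schedule, $r$ and $\eta\le1/4$. Let $d$ be large and put $n=\lfloor\exp(\lambda\Delta^2d)\rfloor$. With probability at least $1-\eta$, the first $n$ returns of the optimal action average at most $1/4$. That action then cannot be selected an $(n+1)$st time until $B\sqrt{\ln N/n}\ge1/4$. So the most visited action is the wrong one at every total budget

$$2n<N<\exp\big(n/(16B^2)\big).$$

The upper end is doubly exponential in the dimension.

**Uniform Noise With Manhattan Distance** The Go experiment of [15] uses this combination. Its threshold is different.

**Proposition 4.** *Let the noise have independent uniform coordinates on a common interval, scaled so that the expected Manhattan distance between samples is $r\in(\epsilon_m,\epsilon_{m-1})$. If the limit $d\to\infty$ is taken first, then (1) holds with $a^2=1/9$. In particular, the threshold is $n=m^{9+o(1)}$.*

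*Proof.* Fix $n$, $r$ and the schedule. All distances tend to $r$ in probability, so in the limit a child rejects a sample exactly when it is full.

For independent $x,y$ uniform on $[0,1]$, write

$$|x-y|=\tfrac13+h_1(x)+h_1(y)+h_2(x,y),\qquad h_1(x)=x^2-x+\tfrac16.$$

The term $h_2$ has conditional mean zero given either argument. The variances of $|x-y|$, $h_1$ and $h_2$ are $1/18$, $1/180$ and $8/180$.

Rescale the coordinates to $[0,1]$. Sum $-h_1$ and $-h_2$ over coordinates and normalize to unit variance, obtaining a variable $Z_j$ for each sample and $W_{tj}$ for each pair. The nearest child to sample $t$ maximizes $aZ_j+bW_{tj}$ with $a^2=1/9$. These variables are uncorrelated, so by the multivariate central limit theorem they converge to independent standard Gaussians.

The variables $\sqrt{2L}\,z(X_j)$ and $\sqrt{2L}\,w(X_t,X_j)$ of the capacity process have the same limit. The value of $K_n$ is determined by finitely many comparisons of scores, and the limit has no ties almost surely. So $K_n$ has the same limiting law in both processes. Given a sequence of budgets and capacities, apply (1) with $d$ growing fast enough that the law of $K_n$ is within $o(1)$ of this limit in total variation. □

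**Intermittent Gaussian Noise** Logarithmic dimension also suffices in Euclidean space, if the noise is occasionally absent.

**Proposition 5.** *Let the successor be $s_0$ with probability $p>0$, and $s_0+\sigma X$ otherwise, where $X$ is a standard Gaussian vector in dimension $d\ge30\ln n$. For any schedule, let $M=\min\{j:\epsilon_j\le\sigma\sqrt d/2\}$. Then abstraction refining with Euclidean distance satisfies*
$$\frac{\mathbb E A_n}n\le p+\frac{5M}{p\sqrt n}+\frac1n+(e/3)^{6\sqrt n}.$$

*Proof.* Draw a vector $X_t$ at every iteration, whether or not it is used. For $i\ne j$,

$$\mathbb P(|X_i-X_j|\le|X_i|)\le\mathbb E\,e^{-|X_j|^2/8}=(4/5)^{d/2}.$$

Chernoff's bound gives $\mathbb P(|X_i|^2\le d/4)\le(e^{3/4}/4)^{d/2}\le(4/5)^{d/2}$. Except with probability $1/n$, none of these $n^2$ events occurs. As in Proposition 2, except with probability $(e/3)^{6\sqrt n}$, the norms have no decreasing subsequence of length $\lceil3\sqrt n\rceil$.

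Until $s_0$ is a child, noiseless samples are merged into the child closest to $s_0$. Such children have decreasing norms, and each accepts fewer than $M$ noiseless samples. So $s_0$ is a child by the time $T$ of the $\lceil3M\sqrt n\rceil$th noiseless sample, if $T\le n$. We have $\mathbb ET\le4M\sqrt n/p$.

After time $T$, the nearest child to every noisy sample is $s_0$, which accepts fewer than $M$ of them. Hence $A_n$ is at most $T+M$ plus the number of noiseless samples. Take expectations, using $A_n\le n$ on the exceptional events. □

## 5 Closing Discussion

**On the Nearest Neighbor Rule** Proposition 2 suggests changing the order of two operations. First find the children whose radii cover the sample, and then merge into the nearest of those. Add the sample only if there are none. This resembles the activation rule of the zooming algorithm [6].

If all pairwise distances are below $\epsilon_{m-1}$, the modified rule adds a child only when every existing child has count at least $m$. Hence $K_n\le\lceil n/m\rceil$ in any metric space. On the event of Lemma 1 in the setting of Proposition 1, this is optimal among rules that respect the radii, because no count can exceed $m$.

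The modification also preserves the guarantee of [15]. With finitely many states, each child accepts only finitely many samples different from itself. Visit frequencies therefore converge to the transition probabilities, which is the property that their proof uses.

**On the Margin Condition** Our results do not contradict the experiments of [15]. For instance, their Go experiment has $d=1600$ and a capacity of roughly $540$, far from $d\gg m^2$. We do not determine the behavior under plain Gaussian noise when the margin condition fails. For $\theta>(3+\sqrt3)/6$, we prove only the upper bound in Proposition 1(ii).

**Related Work** The finite-state result of Sokota et al. [15] is the only published guarantee for abstraction refining that we know of. Auger et al. [1] prove convergence rates for a version of progressive widening, and Hostetler et al. [5] study other ways to refine abstractions during search. Kong and Indelman [8] give finite-time bounds for a planner that routes observations to their nearest child. Its number of children is set by progressive widening, so it does not collapse in this way. Browne et al. [2] survey MCTS more broadly.

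The concentration of nearest neighbors on a few points, now called hubness, is well known. Newman, Rinott and Tversky [12] and Newman and Rinott [11] studied it for independent coordinates, with the dimension tending to infinity first. The Gaussian limit in Proposition 4 follows their approach. Radovanović et al. [13] related hubs to proximity to the mean.

The balance in (2), between how rare a level is and how often it wins, parallels the favorite type theorems for random codebooks of Zamir and Rose [16] and Kontoyiannis and Zamir [9]. The results that we draw on concern independently sampled points. Proposition 1 concerns a set whose growth is driven by its own overloaded members. The subsequence bound in Proposition 2 is classical; see Hammersley [4].

**Summarizing Remarks** Under small Gaussian noise with $\ln n=o(\Delta^2d)$, abstraction refining preserves lookahead up to a budget of $m^{3+o(1)}$ and loses it afterward. For other noise distributions, collapse occurs in logarithmic dimension under every schedule. Allowing a sample to merge into any child that covers it restores the expected width.

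## A Appendix

### A.1 Proofs

Let $X$ be a standard Gaussian vector with law $\mu$. Throughout, $n$ is large and implicit constants may depend on $a$. Estimates proved for every fixed $\delta>0$ become $o(1)$ estimates by letting $\delta$ tend to zero slowly.

We use the bound $\mathbb P\big(\big||X|^2-d\big|\ge2\sqrt{dx}+2x\big)\le2e^{-x}$ for $x>0$ [10, Lemma 1]. Also, for a point $c$ of a regular set, $w(X,c)$ is a centered Gaussian with variance $(1+O(\gamma))/(2L)$. So, uniformly for bounded $u\ge0$,

$$\mathbb P(|z(X)|\ge u)\le n^{-u^2+o(1)},\qquad\mathbb P(w(X,c)\ge u)=n^{-u^2+o(1)}.\tag{5}$$

For another point $c'$ of that set, the correlation of $w(X,c)$ and $w(X,c')$ has absolute value at most $3\gamma$. Conditioning on a bounded value of the first shifts the mean of the second by $O(\gamma)$ and does not increase its variance. Thus, for bounded $u\ge0$ and bounded $v$,

$$\mathbb P\big(w(X,c')\ge u\mid w(X,c)=v\big)\le n^{-u^2+o(1)}.\tag{6}$$

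The next lemma handles the dependence among the children. It says that learning which child a sample hits reveals almost nothing about the sample's own level.

**Lemma 0.** *Let $C$ be a regular set of at most $n$ points. Let $V$ be the cell of $c\in C$, that is, the set of $x$ for which $c$ has the highest score. Uniformly over $C$, $c$ and $u\in[0,2]$,*
$$\mathbb P\big(z(X)\ge u\mid X\in V\big)=n^{-u^2+o(1)}.$$

*Proof.* We first restrict to points with bounded $z$ and $w$. Put $v=3+4a/b$ and condition on $w(X,c)\in[v,v+1]$. By (6), with probability $1-o(1)$ all other points of $C$ have $w(X,c')\le2$, and then $c$ has the highest score. Hence $\mu(V)\ge n^{-v^2-o(1)}$. Let

$$V'=\{x\in V:\ |z(x)|\le v+1,\ |w(x,c)|\le v+1\}.$$

By (5), $\mu(V\setminus V')\le n^{-6}\mu(V)$.

Next we construct a map that changes $z$ while preserving the cell. For $|h|\le3$, put

$$\rho=\sqrt{1-2\gamma h},\qquad\Phi_h(x)=\rho x+\frac{50\gamma^2}b\,c.$$

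For $x\in V$ and $c'\ne c$,

$$\begin{aligned}
S(\Phi_hx,c)-S(\Phi_hx,c')={}&\rho\,[S(x,c)-S(x,c')]+(1-\rho)\,a\,[z(c)-z(c')]\\
&+50\gamma^2\,[w(c,c)-w(c,c')].
\end{aligned}$$

The first term is nonnegative. The second is at least $-24\gamma$, since $|1-\rho|\le6\gamma$. The third is at least $25\gamma$, since $w(c,c)\ge(1-4\gamma)/(\sqrt2\gamma)$ and $w(c,c')\le2$. Therefore $\Phi_h(V)\subseteq V$.

For $x\in V'$, we have $|x|^2=d(1-2\gamma z(x))$ and $|\Phi_hx|^2=\rho^2|x|^2+O(\gamma^3d)$. It follows that

$$z(\Phi_hx)=z(x)+h+O(\gamma)$$

and, using $\gamma^2d=L$,

$$d\ln\rho-\tfrac12\big(|\Phi_hx|^2-|x|^2\big)=-L\big(h^2+2hz(x)+O(\gamma)\big).$$

A change of variables gives, for measurable $E\subseteq V'$,

$$\mu(V)\ge\mu(\Phi_hE)=\int_En^{-h^2-2hz(x)+O(\gamma)}\,d\mu(x).\tag{7}$$

Taking $E=V'\cap\{z\ge u\}$ and $h=-u$ gives $\mu(E)\le n^{-u^2+O(\gamma)}\mu(V)$. This proves the upper bound.

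Taking $h=u$ gives the same estimate for $V'\cap\{z\le-u\}$. So for fixed $\delta\in(0,1/2)$, the set $E=V'\cap\{|z|\le\delta\}$ has measure at least $\mu(V)/2$. The map $\Phi_{u+2\delta}$ sends this set into $V\cap\{z\ge u\}$. By (7), its image has measure at least $n^{-u^2-O(\delta)}\mu(V)$. This proves the lower bound. □

*Proof of Lemma 1.* By (5) and a union bound, the failure probability is at most $n^2\cdot n^{-4+o(1)}$. □

*Proof of Lemma 2.* For $h=\pm1$, the process $\exp\big(h\sum_{s\le t}I_s-(e^h-1)\sum_{s\le t}q_s\big)$ is a nonnegative supermartingale starting at one. It ever exceeds $n^3$ with probability at most $n^{-3}$. Outside these two events, for all $t$,

$$\sum_{s\le t} I_s\le(e-1)\sum_{s\le t} q_s+3L,\qquad(1-e^{-1})\sum_{s\le t} q_s\le\sum_{s\le t} I_s+3L.\qquad\square$$

*Proof of Lemma 3.* Let $I_t$ indicate that $\{X_1,\dots,X_{t-1}\}$ is regular and that $X_t$ becomes a child. Let $I_t^u=I_t\mathbf 1\{z(X_t)\ge u\}$. Given the past, the values of $X_t$ that create a child form a union of cells. For $t=1$ they form the whole space, which is the cell of any regular singleton. By Lemma 0, the conditional means satisfy $q_t^u=q_t\,n^{-u^2+o(1)}$.

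Apply Lemma 2 to $(I_t)$, and to $(I_t^u)$ for $u$ in a grid of spacing $1/\lceil L\rceil$. By monotonicity in $u$, on the event of Lemma 1,

$$1+\#\{c\in C_t:z(c)\ge u\}=n^{o(1)}\big(1+n^{k_t^2-u^2}\big)\tag{8}$$

for all $t\le n$ and $u\in[0,2]$.

Fix a small $\delta$ with $1/\delta$ an integer. For each multiple $k$ of $\delta$ in $[0,1]$,

$$\mathbb E\sum_tI_t^{k+\delta}\,\mathbf 1\{K_{t-1}<n^{k^2}\}\le n^{-(k+\delta)^2+o(1)}\big(n^{k^2}+1\big)\to0.$$

So with probability tending to one, every $c\in C_t$ has level at most $k_t+2\delta$, for all $t$. For $0<u\le k_t+2\delta$, the right side of (8) is at most $n^{k_t^2-u^2+O(\delta)}$. The case $u=0$ is trivial. This proves (a).

For (b), first let $k_t\ge\delta$. Apply (8) at $u'=(u-\delta)_+$. Since $k_t^2-u'^2\ge\delta^2$, the added ones are negligible, and at least $n^{k_t^2-u^2-o(1)}$ children have $z(c)\ge u-\delta$.

Now let $k_t<\delta$. By (5), with probability tending to one the first child has $z(X_1)\ge-\delta\ge u-2\delta$. This single child suffices, as $1\ge n^{k_t^2-u^2-\delta^2}$. □

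*Proof of Lemma 4.* Condition on $C_t$, write $k=k_t$, and fix $\delta\in(0,1)$.

For the lower bound, put $v=(k+\delta-az(c))/b$. This is bounded, and nonnegative by Lemma 3(a). The event $w(X,c)\in[v,v+1]$ has probability $n^{-v^2+o(1)}$ and implies $S(X,c)\ge k+\delta$.

Given this event, (6) shows that another child $c'$ scores at least $k+\delta$ with probability at most $n^{-\psi(k+\delta,\ell(c'))+o(1)}$. Sum over bands of levels using Lemma 3(a). By (2), the total is at most $n^{k^2-(k+\delta)^2+o(1)}=o(1)$. Hence

$$p_t(c)\ge n^{-v^2-o(1)}\ge n^{-\psi(k,z(c))-O(\delta)}.$$

For the upper bound, if $k<\delta$ then $\psi(k,\ell(c))=O(\delta^2)$, and $p_t(c)\le1$ suffices. So let $k\ge\delta$. Lemma 3(b) gives a set $D$ of at least $n^{b^2k^2-o(1)}$ children with $z(c')\ge ak-o(1)$. The standard Gaussians $Y_{c'}=\langle X,c'\rangle/|c'|$, for $c'\in D$, have correlations at most $3\gamma$.

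Slepian's inequality [14] states that, for a centered Gaussian vector with unit variances, increasing the correlations cannot decrease the probability that all coordinates are at most a given value. Compare $Y_{c'}$ with $\sqrt{3\gamma}\,\zeta_0+\sqrt{1-3\gamma}\,\zeta_{c'}$, where the $\zeta$ are independent standard Gaussians. Split according to whether $\sqrt{3\gamma}\,\zeta_0\le-b\delta\sqrt{2L}/2$. This gives

$$\mathbb P\Big(\max_{c'\in D}Y_{c'}\le b(k-\delta)\sqrt{2L}\Big)\le n^{-b^2\delta^2/(12\gamma)}+\exp\big(-|D|\,n^{-b^2(k-\delta/2)^2-o(1)}\big).$$

Both terms are eventually smaller than any fixed negative power of $n$.

Outside this event, some child scores at least $a^2k+b^2(k-\delta)-o(1)\ge k-\delta$. The child $c$ can then be hit only if $w(X,c)\ge(k-\delta-a\ell(c))/b$. By (5), $p_t(c)\le n^{-\psi(k,\ell(c))+O(\delta)}$. □
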